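# Instance-optimal rates for testing monotonicity of a distribution

Claude

*Autonomous unpublished manuscript*

We consider testing whether a distribution on the positive integers is decreasing, against alternatives separated from the null in the $\mathbb L_1$-distance. We define an explicit rate $\rho_n(p)$ in terms of the masses that a distribution $p$ gives to dyadic blocks. We construct a single test that is valid over all decreasing distributions and has high power at every $p$ whose distance from monotonicity exceeds a constant multiple of $\rho_n(p)$. Apart from the constant, no test does better among the distributions dominated by an eightfold dilation of any given decreasing distribution. In particular, for $k\ge16$ support points and any distance $\epsilon$ below a fixed constant, the number of observations needed is of the exact order
$$\frac{\sqrt k}{\epsilon^2}+\frac{\log(1+k\epsilon\log^2k)}{\epsilon^3\log^5k}.$$
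We also obtain the minimax separation rate for bounded densities on the half-line with $\mathbb L_1$-smoothness $\beta\le1$ and tails $O(x^{-\gamma})$, $\gamma>3/2$.

*Keywords:* Monotone density; test for monotonicity; local minimax rate; sample complexity; polynomial approximation

## 1. Introduction

We consider the problem of deciding, from $n$ independent and identically distributed (i.i.d.) observations, whether a distribution is decreasing or is far from every decreasing distribution. We work on the positive integers, where no smoothness condition is needed, and treat densities at the end. Estimation under this shape restriction is classical (Grenander [13], Birgé [5]). Tests of monotonicity in Gaussian models were studied by Dümbgen and Spokoiny [12] and Baraud et al. [3], among others. Juditsky and Nemirovski [15] showed that, for sufficiently smooth signals in white noise, testing monotonicity in an integral norm is as hard as estimating the signal, up to a logarithmic factor.

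Chakraborty and Ghosal [9], following an idea of Salomond [18], constructed Bayesian tests for the monotonicity of a density from random histograms. Their adaptive test detects $\beta$-Hölder alternatives on the unit interval, bounded away from zero, at distance of the order $(n/\log n)^{-\beta/(1+2\beta)}$, $\beta\le1$. They refer to $n^{-\beta/(1+2\beta)}$ as the optimal order, and leave adaptation on the half-line open. Behind any histogram test lies the question of how well the monotonicity of $k$ cell probabilities can be tested. This was studied by Batu et al. [4] and Canonne et al. [7]. Acharya et al. [1] showed that $O(\sqrt k/\epsilon^2+\epsilon^{-4}\log k)$ observations suffice at distance $\epsilon$, which is optimal for $\epsilon>k^{-1/4}\sqrt{\log k}$. Cheng et al. [10] obtained a lower bound $\epsilon^{-2}\min(k,1/\epsilon)$, divided by a power of $\log(1/\epsilon)$. These bounds do not match for small $\epsilon$, and they concern only the worst case.

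In the present paper, we determine the optimal separation up to a constant factor, locally at every decreasing distribution on the integers. It is a sum of two terms. The first has the form found by Valiant and Valiant [20] for a simple null hypothesis; see also Balakrishnan and Wasserman [2]. The second is the price of the composite null. A single test attains the rate everywhere, and maximizing the rate gives the sample complexity on $k$ points. It also follows that the separation $n^{-\beta/(1+2\beta)}$ can be improved by a power of $n$ for every $\beta<1$. The improvement can be obtained adaptively, and also on the half-line under a polynomial tail condition. Our test is not Bayesian, and its constants are far too large for practical use.

Unbiased estimation of polynomials and the dual method of matching moments are due to Lepski et al. [16]; see also Cai and Low [6] and, for Chebyshev polynomials, Wu and Yang [21]. Our lower bound uses matched moments in the manner of [10, 15], with divided-difference weights as in Canonne et al. [8], and the usual random signs (Ingster and Suslina [14], Paninski [17]).

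The main difficulty is in the upper bound. Violations of monotonicity can hide at many resolutions at which the counts are too noisy for polynomials of the required degree. Treating these resolutions separately loses iterated logarithms. We avoid the loss by using products of polynomials in the increments at several resolutions, which are bounded because monotonicity orders those increments. We combine this with a one-sided square-function bound for the distance to monotonicity. The latter draws on the square summability of second differences (Dorronsoro [11]) and resembles the positive multilevel decompositions used for obstacle problems (Tai [19]).

Section 2 defines the rate, Section 3 states the main results, and Section 4 proves them. Densities are treated in Section 5. The auxiliary lemmas are proved in the appendix.

## 2. Setup and separation rate

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $p=(p_j)$ on $\mathbb N=\{1,2,\dots\}$. Let $\mathcal M$ be the set of decreasing (that is, non-increasing) distributions, and let $d(p)=\inf\{\sum_j|p_j-q_j|:q\in\mathcal M\}$. Tests may be randomized.

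For a nonnegative summable sequence $w=(w_r:r\ge1)$, define
$$\iota_n(w)=\sup\Big\{\sum_rw_r\theta_r:\ 0\le\theta_r\le1,\ \ n^2\sum_r2^{-r}w_r^2\theta_r^4\le1\Big\},\tag{2.1}$$
$$\sigma_n(w)=\sum_{r:\,w_r>0}\frac{w_r}{r^2}\min\Big\{1,\Big(\frac r{nw_r}\Big)^{1/3},\Big(\frac{r2^r}{nw_r}\Big)^{1/2}\Big\},\tag{2.2}$$
and $\rho_n=\iota_n+\sigma_n$. We write $\rho_n(p)$, and so on, when $w_r=p(B_r)$ with $B_r=\{2^{r-1},\dots,2^r-1\}$.

Both functionals are increasing and subadditive in $w$; for the monotonicity of $\iota_n$, use $w_r\theta_r$ as the variables. They grow by at most a constant factor if $w$ is shifted by one place in either direction, or if $n$ is multiplied by a constant. We use these facts without comment. The choice $\theta_r=n^{-1/2}$ and Hölder's inequality give
$$n^{-1/2}\le\iota_n(p)\le n^{-1/2}\Big\{\sum_r(2^rw_r^2)^{1/3}\Big\}^{3/4}.\tag{2.3}$$

For $q\in\mathcal M$, let $\mathcal N(q)$ be the set of distributions $p$ with $p_j\le q_{\lceil j/8\rceil}$ for all $j$. It contains $q$. By the facts above, $\rho_n(p)\le C\rho_n(q)$ for all $p\in\mathcal N(q)$, with an absolute constant $C$.

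We fix $0<\alpha<1/2$ throughout. We write $x\lesssim y$ if $x\le Cy$ for a constant depending at most on $\alpha$, and $x\asymp y$ if also $y\lesssim x$. The positive and negative parts of $x$ are $x^+$ and $x^-$. For an interval $I$ of length $|I|$, $d(f;I)$ is the $\mathbb L_1(I)$-distance from $f$ to the decreasing functions on $I$. For a polynomial $P(u)=\sum c_ju^j$, we put $\|P\|_U=\sum|c_j|U^j$, which is a submultiplicative norm.

## 3. Main results

The first result imposes no condition on the support, the tail or the regularity of the distribution.

**Theorem 3.1 (A universal test).** *There is a constant $C$, depending only on $\alpha$, and for every $n$ a test $\phi_n$, such that*

(a) *$\mathrm E_p\phi_n\le\alpha$ for every $p\in\mathcal M$;*

(b) *$\mathrm E_p(1-\phi_n)\le\alpha$ for every distribution $p$ on $\mathbb N$ with $d(p)\ge C\rho_n(p)$.*

The rate cannot be improved at any decreasing distribution, even by a test designed for it.

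**Theorem 3.2 (Local optimality).** *There is a constant $c>0$, depending only on $\alpha$, such that for every $n$ and every $q\in\mathcal M$, no test $\phi$ based on $n$ observations satisfies both of the following:*

(a) *$\mathrm E_p\phi\le\alpha$ for every $p\in\mathcal M\cap\mathcal N(q)$;*

(b) *$\mathrm E_p(1-\phi)\le\alpha$ for every $p\in\mathcal N(q)$ with $d(p)\ge c\rho_n(q)$.*

**Remark 3.1.** Either term of $\rho_n$ can dominate. For the power law $q_j\propto j^{-\gamma}$, substituting $w_r\asymp2^{-r(\gamma-1)}$ gives, with constants depending on $\gamma$,
$$\rho_n(q)\asymp\begin{cases}n^{-2(\gamma-1)/(2\gamma-1)},&1<\gamma\le4/3,\\ (n/\log n)^{-\gamma/(\gamma+2)}(\log n)^{-2},&4/3<\gamma<2,\\ n^{-1/2},&\gamma\ge2.\end{cases}$$

We now turn to the worst case. Let $n^*(k,\epsilon)$ be the smallest $n$ for which $p\in\mathcal M$ can be tested against $d(p)\ge\epsilon$ with both error probabilities at most $\alpha$, when $p$ is supported on $\{1,\dots,k\}$.

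**Theorem 3.3 (Sample complexity).** *There is $\epsilon_0>0$, depending only on $\alpha$, such that for all $k\ge16$ and $0<\epsilon\le\epsilon_0$,*
$$n^*(k,\epsilon)\asymp\frac{\sqrt k}{\epsilon^2}+\frac{\log(1+k\epsilon\log^2k)}{\epsilon^3\log^5k}.\tag{3.1}$$

Thus the order is $\sqrt k/\epsilon^2$ precisely when $\epsilon\gtrsim k^{-1/2}(\log k)^{-4}$. For $\epsilon\lesssim1/(k\log^2k)$ it is $k/(\epsilon^2\log^3k)$, which is smaller than the cost of estimating $p$ by the factor $\log^3k$.

## 4. Proofs

We first study a single window of the sample space, rescaled to $[0,1)$. Let $g\ge0$ be integrable on $[0,1)$, and extend it by $1$ to the left and by $0$ to the right. Let $\mathcal F$ be the class of decreasing $g$ with values in $[0,1]$.

At level $\ell\ge0$ we write $h=2^{-\ell}$, call the intervals $[jh,(j+1)h)$, $j\in\mathbb Z$, cells, and let $g_\ell$ be the function of cell averages. Put
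$$\Delta_\ell(x)=g_\ell(x-h)-g_\ell(x),\qquad O_\ell(x)=g_\ell(x-2h)-g_\ell(x+2h)=\sum_{j=-1}^2\Delta_\ell(x+jh).$$
Integrals of these functions are over $[0,1)$ unless indicated otherwise. Since $\int_{\mathbb R}\Delta_\ell=h$ and $\Delta_\ell\ge0$ outside $[0,1)$,
$$\int\Delta_\ell\le h,\qquad\int|O_\ell|\le4h+8\int\Delta_\ell^-.\tag{4.1}$$
For $g\in\mathcal F$, we have the ordering
$$0\le\Delta_\ell\le O_\ell\le O_{\ell-1}.\tag{4.2}$$

We need four lemmas, whose proofs are in the appendix. The first bounds the distance to monotonicity by local violations. The second says that a decreasing function has increments of a given size at only boundedly many levels, on average.

**Lemma 4.1.** *For every $g$ and $\ell_1\ge1$, there are nonnegative functions $V_1,\dots,V_{\ell_1}$ such that*
$$d(g_{\ell_1};[0,1))\le\sum_{\ell=1}^{\ell_1}\int V_\ell\Delta_\ell^-,$$
*and $\sum_{\ell\ge\ell'}\int_IV_\ell^2\lesssim|I|$ for every $\ell'\ge0$ and every cell $I\subset[0,1)$ of level $\ell'$.*

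**Lemma 4.2.** *If $g\in\mathcal F$ and $s>0$, then $\sum_{\ell\ge1}\int\min(\Delta_\ell/s,\,s/\Delta_\ell)\le12$.*

The third lemma supplies the polynomials. Their degrees fall quickly with $t$, so that the later ones can be applied to noisier variables. For large $L$, let
$$m_t=\lfloor2^{-t^2}L\rfloor,\qquad U_t=2^{4t^3}L^2,\qquad t_1=\lceil(\log_2L)^{1/3}\rceil.$$

**Lemma 4.3.** *There are absolute constants $t_0$ and $C$ such that, for all large $L$, there are polynomials $P_t,Q_t$ of degree at most $m_t$, $t_0\le t\le t_1$, with the following properties.*

(a) *$P_t(u)\ge1-1/L$ for $0\le u\le m_{t+2}^2/4$, and $Q_t(u)\ge1$ for $u\le0$.*

(b) *$\|P_t\|_{U_t}$ and $\|Q_t\|_{U_t}$ are at most $\exp(Ct^3m_t)$.*

(c) *If $t_0\le a\le b\le t_1$ and $m_{a+1}^2/4\ge u_a\ge\dots\ge u_b\ge0$, then*
$$\Big|Q_b(u_b)\prod_{t=a}^{b-1}P_t(u_t)\Big|\le3\min(1,u_b^{-3/2}).$$

For independent Poisson variables with means $\lambda=(\lambda_j)$ and a polynomial $F(\lambda)$, let $\hat F$ be the unbiased estimator that replaces powers of the means by falling factorials of the variables.

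**Lemma 4.4.** (a) *$\mathrm E\hat F^2=\sum_\kappa\lambda^\kappa\{\partial^\kappa F(\lambda)\}^2/\kappa!$, the sum being over all multi-indices.*

(b) *Let $F=\prod_tF_t(v_t)$, where the $F_t$ are polynomials whose degrees add up to at most $L$, and $v_t=b_t+\sum_ja_{tj}\lambda_j$. If $|v_t|+(L\sum_ja_{tj}^2\lambda_j)^{1/2}\le U'_t$ for all $t$, then $\mathrm E\hat F^2\le\prod_t\|F_t\|_{U'_t}^2$.*

Now let $k$ be a power of two and let $g$ be constant on the cells of length $1/k$. Suppose that we observe two independent Poisson processes on $[0,1)$ with intensity $Ng$, called the pilot and the main sample. Put
$$L=\log\min(N,k),\qquad\ell_1=\min\{\log_2k,\lfloor\tfrac35\log_2N\rfloor\}.$$

**Proposition 4.1.** *There are absolute constants $c,C>0$ such that, for all large $L$, some test has both error probabilities at most $e^{-cL}$ for the hypothesis $g\in\mathcal F$ against the alternative that $\sup g_{\ell_1}>3$ or*
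$$d(g_{\ell_1};[0,1))>CL^{-2}\min\{(L/N)^{1/3},(kL/N)^{1/2}\}.$$

**Proof.** Let $M_\ell=4(2^\ell L/N)^{1/2}$, and put
$$\ell_0=\min\{\log_2k,\lfloor\tfrac13\log_2(N/L)\rfloor\},\qquad M=M_{\ell_0},\qquad s=M/L^2.$$
The separation in the statement is of the order $s$. The test rejects if any of three rules does. We show that, outside an event of probability $e^{-cL}$, no rule rejects when $g\in\mathcal F$, and acceptance implies $\sup g_{\ell_1}\le3$ and $d(g_{\ell_1};[0,1))\lesssim s$.

*Step 1: the pilot.* A tilde denotes the histogram estimate from the pilot, with the known values used outside $[0,1)$. The first rule rejects if $\sup\tilde g_{\ell_1}>2$, or if $\tilde\Delta_\ell<-2M_\ell$ somewhere for some $\ell\le\ell_1$. If $\sup g_{\ell_1}>3$, it rejects with probability at least $1-\exp(-cN^{2/5})$.

Assume therefore that $g_{\ell_1}\le3$. By Bernstein's inequality and a union bound over at most $2e^L$ cells, with probability at least $1-4e^{-L}$,
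$$|\tilde g_\ell-g_\ell|\le M_\ell\quad\text{for all }\ell\le\ell_1.\tag{4.3}$$
On this event the rule does not reject any $g\in\mathcal F$. From now on, we condition on a pilot that satisfies (4.3) and passes the rule. Then $\Delta_\ell\ge-4M_\ell$ everywhere.

The quantities $\Delta_\ell(x)$ and $O_\ell(x)$ are affine in the means of the counts of the main sample. For each of them, the square root in Lemma 4.4(b) is at most $M_\ell$. We estimate the integral of a polynomial in these quantities by integrating its unbiased estimator. If the estimators have second moments at most $B$ and are independent at points more than $\delta$ apart, the integral has variance at most $2\delta B$.

*Step 2: one level at a time.* Let $m$ be an odd integer in $[L/1000,L/500]$, let $T_m$ be the Chebyshev polynomial, and put
$$\varphi_\ell(v)=2M_\ell m^{-2}\{T_m(1-v/(2M_\ell))-1\}.$$
Then $\varphi_\ell\le0$ on $[0,\infty)$. Recall that $|T_m|\le1$ and $|T_m'|\le m^2$ on $[-1,1]$, and that $T_m(1+y)=1+m^2y+m^2(m^2-1)y^2/6+\cdots$ has nonnegative coefficients. Hence $\|\varphi_\ell\|_{5M_\ell}\le7^mM_\ell$ and
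$$\varphi_\ell(v)\ge-\min\Big(v,\frac{4M_\ell}{m^2}\Big)+\frac{m^2-1}{12M_\ell}(v^-)^2,\qquad v\le4M_\ell.\tag{4.4}$$

Let $S_\ell=\{x\in[0,1):\tilde\Delta_\ell(x)\le2M_\ell\}$. We have $|\Delta_\ell|\le4M_\ell$ on $S_\ell$ and $\Delta_\ell\ge0$ off it. By Lemma 4.4(b), the estimator of $\int_{S_\ell}\varphi_\ell(\Delta_\ell)$ has variance at most $4hM_\ell^249^m\le64Le^{L/100}/N$.

The second rule rejects if one of these estimates exceeds $\tau=N^{-1/2}e^{L/100}$. Outside an event of probability $e^{-cL}$, all their errors are at most $\tau$. The rule then accepts every $g\in\mathcal F$, and by (4.1) and (4.4), acceptance implies
$$\int(\Delta_\ell^-)^2\lesssim\frac{M_\ell}{L^2}\Big\{\min\Big(\frac{M_\ell}{L^2},2^{-\ell}\Big)+\tau\Big\},\qquad1\le\ell\le\ell_1.$$
As $2^{\ell_0-\ell_1/2}\ge e^{L/50}$, we have $M_\ell\tau/L^2\le s^2/L$. Also $\ell_1\lesssim L$. If $\ell_0=\log_2k$, the sum over $\ell$ is therefore $\lesssim s^2$, and Lemma 4.1 with the Cauchy–Schwarz inequality finishes the proof.

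In the remaining case, $2^{-\ell_0}\asymp M$ and $2^{-\ell_0}\le e^{-L/4}$. Write $[i]$ for the level $\ell_0+i$. The last display and (4.1) give
$$\int(\Delta_{[i]}^-)^2\lesssim s^2\{\min(2^i,L^22^{-i/2})+L^{-1}\},\tag{4.5}$$
$$\int|O_{[i]}|\lesssim M(2^{-i}+L^{-2}2^{i/2}),\qquad i\ge0.\tag{4.6}$$
The sum of (4.5) over $i>4\log_2L$ is $\lesssim s^2$, and its sum over all levels is $\lesssim L^{4/3}s^2$.

*Step 3: several levels at a time.* Let $i_1=\min(\ell_1-\ell_0,\lfloor4\log_2L\rfloor)$, and put
$$s_a=28M2^{a^3/2}/m_{a+1}^2,\qquad A_t=M2^{-t^3/2}.$$
For $t_0\le a\le t_1$ and $a^3\le i\le i_1$, let $b$ be the smallest integer $t\ge a$ with $2t^3>\min(i,\log_2L)$. Then $b\le t_1$ and $i\le8b^3$. Define
$$u_t=\frac{O_{[2t^3]}+A_t}{s_a}\quad(a\le t<b),\qquad u_b=\frac{\Delta_{[i]}}{s_a},\qquad F_{a,i}=u_b^2Q_b(u_b)^2\prod_{t=a}^{b-1}P_t(u_t)^2,$$
$$S_{a,i}=\{x\in[0,1):\tilde O_{[j]}(x)\le4M_{[j]}\text{ for }a^3\le j\le i\},\qquad\Theta_a=\sum_{i=a^3}^{i_1}\int_{S_{a,i}}F_{a,i}.$$
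The third rule rejects if $\hat\Theta_a>109$ for some $a$.

On $S_{a,i}$, we have $-16M_{[j]}\le O_{[j]}\le6M_{[j]}$ for $a^3\le j\le i$, and $|\Delta_{[i]}|\le18M_{[i]}$. Since $s_a\ge28M/L^2$, Lemma 4.4(b) applies with $U_t'=U_t$. After enlarging $t_0$ if necessary, it gives
$$\mathrm E\hat F_{a,i}^2\le U_b^4\exp\Big(4CL\sum_{t\ge t_0}t^32^{-t^2}\Big)\le e^{L/10}.$$
The estimators at points more than $6\cdot2^{-\ell_0}$ apart are independent. Thus $\operatorname{Var}\hat\Theta_a\le e^{-L/10}$, and we may assume that $|\hat\Theta_a-\Theta_a|\le1$ for all $a$.

If $g\in\mathcal F$, then (4.2) and $O_{[a^3]}\le6M2^{a^3/2}$ show that $m_{a+1}^2/4\ge u_a\ge\dots\ge u_b\ge0$ on $S_{a,i}$. By Lemma 4.3(c), $F_{a,i}\le9\min(u_b,1/u_b)$ there. Lemma 4.2 gives $\Theta_a\le108$, so the rule accepts.

*Step 4: consequences of acceptance.* Suppose that all three rules accept, so that $\Theta_a\le110$ for all $a$. Call a cell in $[0,1)$ of level $[j]$, $a^3\le j\le i_1$, $a$-bad if either

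- $\tilde O_{[j]}>4M_{[j]}$ on it, which implies $O_{[j]}>2M_{[j]}$; or
- $j=2t^3\le\log_2L$ for some $t\ge a$, and $|O_{[j]}|>A_t$ on it.

By (4.6) and Markov's inequality, the lengths of the $a$-bad cells add up to at most a multiple of
$$\sum_{j=a^3}^{i_1}(2^{-3j/2}+L^{-2})+\sum_{t\ge a}2^{-3t^3/2}\lesssim2^{-3a^3/2}.$$
Here we used $2^{a^3}\le L^{1+o(1)}$.

Let $\mathcal B_a$ be the set of pairs $(x,i)$ such that $x$ lies in an $a$-bad cell of level at most $[i]$. These sets decrease with $a$. Write $\iint$ for integration in $x$ and summation over levels. By Lemma 4.1,
$$\iint_{\mathcal B_a}V^2\lesssim2^{-3a^3/2}.\tag{4.7}$$

Let $(x,i)\notin\mathcal B_a$ and $a^3\le i\le i_1$. Then $x\in S_{a,i}$ and, for $a\le t<b$ and $t_0$ large enough,
$$0\le u_t\le2A_t/s_a\le2^{-t^3/2}L^2\le m_{t+2}^2/4.$$
Lemma 4.3(a) now gives $F_{a,i}\ge(\Delta_{[i]}^-)^2/(2s_a^2)$. Since $F_{a,i}\ge0$ everywhere, these pairs contribute at most $220s_a^2$ to $\iint(\Delta^-)^2$. By (4.5), the levels $i<a^3$ and $i>i_1$ contribute $\lesssim2^{a^3}s^2\le s_a^2$. Hence
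$$\iint_{\mathcal B_a^c}(\Delta^-)^2\lesssim s_a^2.\tag{4.8}$$

Apply the Cauchy–Schwarz inequality separately on $\mathcal B_{t_0}^c$, on each $\mathcal B_{a-1}\setminus\mathcal B_a$, and on $\mathcal B_{t_1}$. By (4.5), (4.7) and (4.8),
$$d(g_{\ell_1};[0,1))\le\iint V\Delta^-\lesssim s_{t_0}+\sum_{a=t_0+1}^{t_1}2^{-3(a-1)^3/4}s_a+L^{-3/4}L^{2/3}s.$$
Since $s_a\lesssim2^{a^3/2+2(a+1)^2}s$, the right side is $\lesssim s$. ∎

The levels finer than $\ell_1$ are handled by a quadratic statistic.

**Lemma 4.5.** *In the setting of Proposition 4.1, let $\ell_1<\log_2k$, $g_{\ell_1}\le3$ and $\nu=N/\sqrt k$. There is a nonnegative quadratic form $Y$ in the Poisson means, chosen using only the pilot, such that*
$$\int|g-g_{\ell_1}|\le6N^{-2/5}+\sqrt Y/\nu,\qquad\operatorname{Var}(\hat Y\mid\text{pilot})\lesssim\nu^2+(1+\nu)Y+Y^{3/2}.$$
*If $g\in\mathcal F$ and (4.3) holds, then $Y\lesssim\nu N^{-1/15}$.*

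**Proof of Theorem 3.1.** By (2.3), we may assume that $n$ is large, since otherwise (b) is vacuous for large $C$. Outside an event of exponentially small probability, the data contain three independent samples of Poisson size with mean $n/4$. We work with these and rename $n/4$ as $n$.

*Localization.* Regard $p$ as the step density $p_{\lfloor x\rfloor}$ on $[1,\infty)$. For a large constant $r_0$, let
$$W_0=[1,2^{r_0}),\qquad W_r=[2^{r-1},5\cdot2^{r-1}),\qquad k_r=|W_r|=2^{r+1}\quad(r\ge r_0).$$
We claim that
$$d(p)\le6\Big\{d(p;W_0)+\sum_{r\ge r_0}d(p;W_r)\Big\}.\tag{4.9}$$
By normalization, $d(p)$ is at most twice the distance from $p$ to the cone of decreasing summable sequences. By the Hahn–Banach theorem, that distance is $-\int_1^\infty\Phi'p$ for some 1-Lipschitz $\Phi\ge0$ with $\Phi(1)=0$.

Let $\chi_r$ be the piecewise linear tent on $[2^{r-1},2^{r+1}]$ with $\chi_r(2^r)=1$, and let $\chi_0=1-\sum_{r\ge r_0}\chi_r$. As $\Phi(x)\le x$, each $\Phi\chi_r$ is 3-Lipschitz. It is also nonnegative and vanishes outside the interior of $W_r$. Hence $-\int(\Phi\chi_r)'p\le3d(p;W_r)$, and summing gives (4.9).

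*Block masses.* Let $w_r^*=w_{r-1}+w_r+w_{r+1}+w_{r+2}\ge p(W_r)$, and let $\xi_r$ be the corresponding count in the first sample. Put
$$\mathcal R=\{r\ge r_0:\xi_r\ge2^{r/4}\},\qquad\bar w_r=16\xi_r/n.$$
If $r_0$ is large, then with probability arbitrarily close to one, $|\xi_r-nw_r^*|\le\frac12\max(nw_r^*,2^{r/4})$ for all $r\ge r_0$. Condition on such a sample.

For $r\in\mathcal R$ we have $8w_r^*\le\bar w_r\le32w_r^*$. For the other $r\ge r_0$ we have $nw_r^*\le2^{1+r/4}$. Taking $\theta_r=1$ for those $r$ in (2.1) shows that
$$\sum_{r\ge r_0,\ r\notin\mathcal R}d(p;W_r)\le\iota_n(w^*)\lesssim\iota_n(p).\tag{4.10}$$

For $r\in\mathcal R$, rescaling $W_r$ turns the other two samples into Poisson processes with intensity $N_rg^{(r)}$, where
$$N_r=n\bar w_r,\qquad g^{(r)}(x)=k_r\,p(2^{r-1}+k_rx)/\bar w_r.$$
Here $\log\min(N_r,k_r)\asymp r$. If $p\in\mathcal M$, then $k_rp\le8w_{r-1}$ on $W_r$, and so $g^{(r)}\in\mathcal F$.

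*The test.* Let $\mathcal R'\subset\mathcal R$ index the windows with $\ell_1<\log_2k_r$, and let $\nu_r,Y_r$ be as in Lemma 4.5. If $\sum_{\mathcal R'}\nu_r^2\le1$, put $\theta_r=1$ for $r\in\mathcal R'$. Otherwise put
$$\theta_r=\min\{1,(t\bar w_r/\nu_r^2)^{1/3}\},$$
with $t$ chosen so that $\sum_{\mathcal R'}\nu_r^2\theta_r^4=1$. Let $Z=\sum_{\mathcal R'}\theta_r^2Y_r$, and let $\hat p$ be the counts of the main sample divided by $n$. We reject if $d(\hat p;W_0)>C_1n^{-1/2}$, or if the test of Proposition 4.1 rejects for some $r\in\mathcal R$, or if $\hat Z>C_2$.

The expected $\mathbb L_1(W_0)$-error of $\hat p$ is at most $(2^{r_0}/n)^{1/2}$. The error probabilities in Proposition 4.1 add up to at most $\sum_{r\ge r_0}e^{-cr}$. We may assume that no window belongs to the alternative of that proposition. This is true under the null, and otherwise the test already has the required power.

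Windows whose indices differ by three or more are disjoint, and $\theta_r^2\nu_r\le1$. Lemma 4.5 therefore gives
$$\operatorname{Var}(\hat Z\mid\text{pilot})\lesssim1+Z+Z^{3/2}.$$
Under the null, it also gives $Z\lesssim\sum_{\mathcal R'}N_r^{-1/15}\lesssim1$, provided that (4.3) holds in every window. This proves (a) for large $r_0$, $C_1$ and $C_2$. It also shows that the test rejects with high conditional probability if $d(p;W_0)>2C_1n^{-1/2}$ or $Z>2C_2$. It remains to show that $d(p)\lesssim\rho_n(p)$ when neither of these holds.

Let $\iota=\sum_{\mathcal R'}\bar w_r\theta_r$, so that $\iota\lesssim\iota_n(p)$. The windows in $\mathcal R'$ with $\theta_r=1$ contribute at most $\iota$ to the sum in (4.9). By Proposition 4.1 and Lemma 4.5, the other windows in $\mathcal R$ contribute at most a multiple of
$$\sigma_n(p)+\sum_{\theta_r<1}\bar w_r\sqrt{Y_r}/\nu_r.$$
The terms $\bar w_rN_r^{-2/5}$ have been absorbed in $\sigma_n(p)$, which is possible because $k_r>N_r^{3/5}$ on $\mathcal R'$.

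If the last sum is not empty, then $\nu_r^2\theta_r^3\le t\bar w_r$, with equality when $\theta_r<1$. In particular $1\le t\iota$. By the Cauchy–Schwarz inequality, the sum is at most
$$Z^{1/2}\Big(\sum_{\theta_r<1}\frac{\bar w_r^2}{\nu_r^2\theta_r^2}\Big)^{1/2}\le Z^{1/2}(\iota/t)^{1/2}\le Z^{1/2}\iota.$$
Together with (2.3), (4.9) and (4.10), this proves (b). ∎

**Proof of Theorem 3.2.** Suppose that such a test exists. Repeating it and taking a majority vote gives a test with both errors at most $1/50$, based on independent Poisson counts with means $Np_j$, where $N\asymp n$. We use the following identity. If $\mathcal L_u$ is the likelihood ratio of Poisson means $\lambda_j(1+u\zeta_j)$ to means $\lambda_j$, then under the latter
$$\mathrm E\,\mathcal L_u\mathcal L_v=e^{\kappa uv},\qquad\kappa=\sum_j\lambda_j\zeta_j^2.\tag{4.11}$$

Let $v_r=q_{2^{r-1}}$ and $w_r'=2^{r-1}v_r\ge q(B_r)$, so that $1\le\sum w_r'\le2$. Let $B_r'=\{j:\lceil j/4\rceil\in B_r\}$. All distributions below have the form
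$$p_j=v_rf_j/z,\qquad j\in B_r',$$
where $0\le f_j\le2$, and the average of $f$ over each $B_r'$ is a nonrandom number in $[0.9,1]$. The normalizing constant satisfies $3.6\le z\le8$, so $p\in\mathcal N(q)$. It suffices to rule out separation by a small multiple of $\iota_n(w')$, and by a small multiple of $\sigma_n(w')$. Let $c_1>0$ be a small constant.

*The term $\iota_n$.* Let $\theta$ be feasible in (2.1) for $w'$. Under the null take $f\equiv1$. Under the alternative, split $B_r'$ into $2^{r-1}$ groups of four consecutive points. On each group take
$$f=(1,\ 1+c_1\theta_rU,\ 1-c_1\theta_rU,\ 1),$$
with independent symmetric signs $U$. Every group contains an increase, so $d(p)\ge c_1\sum w_r'\theta_r/8$.

By (4.11), the chi-square divergence of the mixture from the null is $\prod\cosh\kappa-1$, the product being over groups. This is arbitrarily small for small $c_1$, because $\sum\kappa^2\lesssim c_1^4n^2\sum2^{-r}w_r'^2\theta_r^4\le c_1^4$. Hence no test has both errors at most $1/50$.

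*The term $\sigma_n$.* We first construct $U^0\in[0,1]$ and $U^1\in[-m^{-2},1]$ with the same first $m$ moments and with $\mathrm P(U^1=-m^{-2})\ge1/10$. On the nodes $\{-1,0,1,4,\dots,m^2\}$, the weights $\omega_x=\prod_{y\ne x}(x-y)^{-1}$ annihilate polynomials of degree at most $m$. Direct calculation gives $m!^2|\omega_0|=1$ and, for $1\le j\le m$,
$$m!^2|\omega_{j^2}|=\frac{2\,m!^2}{(j^2+1)(m-j)!(m+j)!}\le\frac2{j^2+1},\qquad m!^2|\omega_{-1}|=\prod_{l=1}^m(1+l^{-2})^{-1}\in[\tfrac14,\tfrac12].$$
Thus $m!^2\sum|\omega_x|\le5$. Normalizing the positive and negative parts of $\omega$ and dividing the nodes by $m^2$ gives the two laws.

Call $r$ a drop if $v_r>0$ and $v_{r+1}\le0.9v_r$. At any other index, $w_{r+1}'\ge1.8w_r'$. Hence, if $v_r>0$ and $r+j$ is the first drop from $r$ onwards, the $r$th term of $\sigma_n(w')$ is at most $(1+j)^21.8^{-j/2}$ times the $(r+j)$th. The drops therefore carry a fixed fraction of $\sigma_n(w')$. On the other blocks take $f\equiv1$.

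At a drop, let $x_r=r/(nw_r')$, let $D_r$ be the power of two in $[1,2^{r-1}]$ nearest to $x_r^{-1/3}$, and put
$$a_r=c_1\min\{D_r^{-1},(D_rx_r)^{1/2}\}\asymp c_1\min\{1,x_r^{1/3},(2^rx_r)^{1/2}\}.$$
Split $B_r'$ into $D_r$ equal consecutive groups, indexed by $j=0,\dots,D_r-1$. On the four quarters of the $j$th group, let $f$ take the values
$$1-2ja_r-a_r\cdot(0,\ 1-U,\ 1+U,\ 2).$$
The variables $U$ are independent across groups. They are distributed as $U^0$ under the null and as $U^1$ under the alternative, with $m=30r$. If $c_1\le1/20$, then $f\ge0.9$ and every null distribution is decreasing.

A group with $U=-m^{-2}$ contributes at least a multiple of $a_rw_r'/(D_rr^2)$ to $d(p)$. A random variable in $[0,1]$ with mean at least $1/10$ is at least $1/20$ with probability at least $1/20$. Hence $d(p)\gtrsim c_1\sigma_n(w')$ with probability at least $1/20$ under the alternative.

For each group, $\kappa\lesssim Nw_r'a_r^2/D_r\lesssim c_1^2r$, so $\kappa\le r$ for small $c_1$. By (4.11) and the matching moments, the total variation distance between the two mixtures on one group is at most
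$$\Big(\sum_{l>m}\kappa^l/l!\Big)^{1/2}\le e^{(e\kappa-m)/2}\le e^{-13r}.$$
The sum over all groups is less than $1/100$. But the test rejects with probability at most $1/50$ under the first mixture and at least $0.98/20$ under the second, which is a contradiction. ∎

**Proof of Theorem 3.3.** Put $L=\log k$. If $p$ is supported on $\{1,\dots,k\}$, then $\iota_n(p)\lesssim k^{1/4}n^{-1/2}$ by (2.3). The terms of $\sigma_n(p)$ with $2^r\le\sqrt k$ obey the same bound in total. For the other terms $r\asymp L$, and we use
$$\min\{x^{1/3},(2^rx)^{1/2}\}\le a+xa^{-2}\min(1,a2^r),\qquad a>0.$$
This gives
$$\rho_n(p)\lesssim\frac{k^{1/4}}{\sqrt n}+\frac a{L^2}+\frac{\log(1+ak)}{na^2L}.$$
Taking $a$ to be a small multiple of $\epsilon L^2$ and applying Theorem 3.1 proves the upper bound.

For the lower bound, let $R=\lfloor\log_2k\rfloor-3$ and $1\le b\le R$. Let $q$ be the average of the uniform distributions on $\{1,\dots,2^r-1\}$, $R-b<r\le R$. All members of $\mathcal N(q)$ are supported on $\{1,\dots,k\}$, and $q(B_r)\ge1/(2b)$ for these $r$. With $b=1$ we get $\iota_n(q)\gtrsim\min(1,k^{1/4}n^{-1/2})$, so Theorem 3.2 yields the first term in (3.1).

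Let $a=\epsilon L^2$. If $a$ exceeds a small constant $a_0\le1/32$, the second term in (3.1) is $\lesssim\epsilon^{-2}$ and there is nothing more to prove. Otherwise take $b=\lceil\log_2(1+ak)\rceil\le R$, for which $bk2^{-b}\gtrsim a^{-1}\log(1+ak)$. If $n\le\delta La^{-3}\log(1+ak)$ with $\delta\le1$, then
$$\sigma_n(q)\gtrsim L^{-2}\min\{1,(Lb/n)^{1/3},(Lbk2^{-b}/n)^{1/2}\}\gtrsim\epsilon\min(a_0^{-1},\delta^{-1/3}).$$
For small $a_0$ and $\delta$, Theorem 3.2 yields the second term. ∎

## 5. Extension to densities on the half-line

In this section the observations have a density $g$ on $(0,\infty)$, and $d(g)$ is its $\mathbb L_1$-distance to the decreasing densities. Fix $\gamma>3/2$. For $0<\beta\le1$, let $\mathcal H(\beta,R)$ consist of the densities satisfying
$$g(x)\le R(1+x)^{-\gamma},\qquad\int_0^\infty|g(x+u)-g(x)|\,dx\le Ru^\beta\quad(0<u\le1).$$
The densities in any of the Hölder balls on $(0,1]$ used in [9] belong to such a class. Put
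$$\epsilon_n(\beta)=\begin{cases}n^{-2\beta/(4\beta+1)},&0<\beta\le1/2,\\ n^{-1/3}(\log n)^{-5/3},&1/2<\beta\le1.\end{cases}$$
Say that a test *attains* $\epsilon$ if it has level $\alpha$ over all decreasing densities on $(0,\infty)$, and power at least $1-\alpha$ at every $g\in\mathcal H(\beta,R)$ with $d(g)\ge\epsilon$. Constants may now depend on $\alpha,\beta,\gamma$ and $R$.

**Theorem 5.1.** *For fixed $\beta$ and $R$ and all large $n$, the following assertions hold.*

(a) *Some test attains $C\epsilon_n(\beta)$.*

(b) *If $R$ is at least a constant depending only on $\gamma$, then no test attains $c\epsilon_n(\beta)$, for some $c>0$.*

(c) *A test depending only on $n$ and $\alpha$ attains $C\epsilon_n(\beta)$ if $\beta>1/2$, and $C\epsilon_{n/\log\log n}(\beta)$ if $\beta\le1/2$.*

**Proof.** Let $p$ be the vector of probabilities of the intervals $((j-1)/J,j/J]$, $J\ge1$. It is decreasing if $g$ is. For $g\in\mathcal H(\beta,R)$, we have
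$$d(p)\ge d(g)-2RJ^{-\beta},\qquad w_r\lesssim\min\{2^r/J,(2^r/J)^{1-\gamma}\}.$$
As $\gamma>3/2$, (2.3) gives $\iota_n(p)\lesssim J^{1/4}n^{-1/2}$. In $\sigma_n(p)$, the terms with $2^r\le n^{1/4}$ add up to $O(n^{-3/8})$. The others add up to $O(n^{-1/3}(\log n)^{-5/3})$, because $\sum w_r^{2/3}\lesssim1$. The test of Theorem 3.1 therefore attains a multiple of
$$J^{-\beta}+J^{1/4}n^{-1/2}+n^{-1/3}(\log n)^{-5/3}.$$
Choose $J\asymp n^{2/(4\beta+1)}$ if $\beta\le1/2$, and $J=n^{2/3}(\log n)^{-7}$ if $\beta>1/2$. This proves (a).

The second choice does not involve $\beta$. For (c), run it at level $\alpha/2$, and also run a test for each dyadic $J\le n^2$. For each of the latter, use a majority vote over a multiple of $\log\log n$ subsamples, so that their levels add up to at most $\alpha/2$. Reject if any of these tests rejects.

For (b), use the constructions in the proof of Theorem 3.2 with $q$ uniform on $\{1,\dots,2^r-1\}$. Perturb only the last block, and rescale the resulting distributions to step densities on $(0,1]$. These densities are bounded by 3.

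In the first construction, take $2^r\asymp n^{2/(4\beta+1)}$ and $\theta_r=2^{r/4}n^{-1/2}\asymp2^{-r\beta}$. The $\mathbb L_1$-modulus of continuity is at most an absolute multiple of $u+\theta_r\min(1,2^ru)$, and hence of $u^\beta$. The separation is of the order $n^{-2\beta/(4\beta+1)}$.

In the second construction, take $2^r\asymp n$. The total variation of the densities is bounded by an absolute constant, and the separation is of the order $n^{-1/3}(\log n)^{-5/3}$. In both cases the alternatives lie in $\mathcal H(\beta,R)$ for large $R$. ∎

## Appendix

**Proof of Lemma 4.1.** By linear programming duality, $d(g_{\ell_1};[0,1))\le-\int\Phi'g$ for some 1-Lipschitz $\Phi\ge0$ that is linear on the cells of level $\ell_1$ and vanishes outside $(0,1)$. For $y\in h\mathbb Z$, let $H_{\ell,y}$ be the tent of height one on $[y-h,y+h]$. Then $\int_{\mathbb R}H_{\ell,y}'g=\Delta_\ell(y)$.

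We shall write $\Phi=\sum_{\ell,y}c_{\ell,y}H_{\ell,y}$ with $c_{\ell,y}\ge0$ and $0<y<1$. The first assertion then holds with $V_\ell=2^\ell c_{\ell,y}$ on $[y,y+h)$.

Let $D_\ell(y)=\Phi(y-h)-2\Phi(y)+\Phi(y+h)$ and $D_\ell^*(y)=\max_{|j|\le2}|D_\ell(y+jh)|$. The identity
$$3\Phi(y+h)+\Phi(y-3h)-4\Phi(y)=3D_\ell(y)+2D_\ell(y-h)+D_\ell(y-2h),$$
its mirror image, and $\Phi\ge0$ give
$$\Phi(y\pm h)\le\tfrac43\Phi(y)+2D_\ell^*(y).\tag{A.1}$$
Define $e_{\ell_1}=0$ and, recursively for $x\in2h\mathbb Z$,
$$e_{\ell-1}(x)=\max_{y\in\{x-h,x,x+h\}}\{\tfrac43e_\ell(y)+2D_\ell^*(y)\}.$$
Let $\Phi_\ell$ be the linear interpolant of $(\Phi-e_\ell)^+$ on $h\mathbb Z$. Then $\Phi_{\ell_1}=\Phi$ and $\Phi_0=0$.

We claim that $\Phi_{\ell-1}\le\Phi_\ell$. This is clear on $2h\mathbb Z$. At any other $y\in h\mathbb Z$,
$$\Phi_{\ell-1}(y)\le\tfrac12\sum_\pm\{\Phi(y\pm h)-\tfrac43e_\ell(y)-2D_\ell^*(y)\}^+.$$
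If both terms are positive, the right side is at most $\Phi(y)-e_\ell(y)$. Otherwise, by (A.1), it is at most $\frac23\{\Phi(y)-e_\ell(y)\}^+$. This proves the claim, so we may take $c_{\ell,y}=\Phi_\ell(y)-\Phi_{\ell-1}(y)$.

We have $c_{\ell,y}\le|D_\ell(y)|/2+\max_{|x-y|\le h}e_{\ell-1}(x)$. Unrolling the recursion gives
$$c_{\ell,y}\le3\sum_{j\ge\ell}(4/3)^{j-\ell}\max_{|y'-y|\le5h}|D_j(y')|,$$
where $y'$ runs over $2^{-j}\mathbb Z$. Since $16/9<1.9$, the Cauchy–Schwarz inequality yields
$$c_{\ell,y}^2\lesssim\sum_{j\ge\ell}1.9^{j-\ell}\sum_{|y'-y|\le5h}D_j(y')^2.$$
Since $1.9<2$, it follows for a cell $I$ of level $\ell'$ that
$$\sum_{\ell\ge\ell'}\int_IV_\ell^2=\sum_{\ell\ge\ell'}\sum_{y\in I}2^\ell c_{\ell,y}^2\lesssim\sum_{j\ge\ell'}\ \sum_{\operatorname{dist}(y',I)\le5|I|}2^jD_j(y')^2.\tag{A.2}$$

Now $-2^{j/2}D_j(y)$ is the inner product of $\Phi'$ with $2^{-j/2}H_{j,y}'$. Two such functions, with indices $(j,y)$ and $(j',y')$, $j'\ge j$, are orthogonal unless $y'\in\{y,y\pm2^{-j}\}$. In that case their inner product is at most $2^{1-(j'-j)/2}$ in absolute value. Their Gram matrix thus has bounded absolute row sums, so they satisfy Bessel's inequality up to a constant. Applying it to $\Phi'$ restricted to the $6|I|$-neighborhood of $I$ bounds (A.2) by a multiple of $|I|$. ∎

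**Proof of Lemma 4.2.** Let $u_\ell=\Delta_\ell/s\ge0$ and $\psi(u)=u/(1+u)$. For $x\in2h\mathbb Z$,
$$u_{\ell-1}(x)=u_\ell(x)+\tfrac12u_\ell(x-h)+\tfrac12u_\ell(x+h).$$
By concavity, $\int_{\mathbb R}\psi(2u_\ell)\le\int_{\mathbb R}\psi(u_{\ell-1})$. Telescoping gives
$$\sum_{\ell\ge1}\int_{\mathbb R}\{\psi(2u_\ell)-\psi(u_\ell)\}\le\int_{\mathbb R}\psi(u_0)\le2.$$
Finally, $\psi(2u)-\psi(u)=u/\{(1+u)(1+2u)\}\ge\min(u,1/u)/6$. ∎

**Proof of Lemma 4.3.** For an integer $m\ge1$, let $\Pi_m(z)=z\prod_{j=1}^m(1-z^2/j^2)$.

*Interpolation.* Let $f(z)=\int\cos(\omega z)\,\mu(d\omega)$, where the signed measure $\mu$ is supported on $|\omega|\le\omega_0\le\pi$ and has total variation $\|\mu\|$. By Stirling's interpolation formula, the polynomial interpolating $f$ at $-m,\dots,m$ is
$$\mathcal I_mf(z)=\sum_{l=0}^m\frac{\prod_{j=0}^{l-1}(j^2-z^2)}{(2l)!}\int\{2\sin(\omega/2)\}^{2l}\mu(d\omega).\tag{A.3}$$
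As a polynomial in $z^2$, it satisfies
$$\|\mathcal I_mf\|_U\le\|\mu\|\sum_{l=0}^m\frac{4^l(m^2+U)^l}{(2l)!}\le\|\mu\|\{8(1+U/m^2)\}^m.\tag{A.4}$$

For real $z$, the interpolation error for $x\mapsto e^{\mathrm i\omega x}$ is $\prod_{|j|\le m}(z-j)$ times the divided difference at $-m,\dots,m$ of
$$x\mapsto\frac{e^{\mathrm i\omega x}-e^{\mathrm i\omega z}}{x-z}=\mathrm i\int_0^\omega e^{\mathrm i\theta x+\mathrm i(\omega-\theta)z}d\theta.$$
The divided difference of $e^{\mathrm i\theta x}$ has modulus $\{2\sin(\theta/2)\}^{2m}/(2m)!$. Therefore
$$|f(z)-\mathcal I_mf(z)|\le\pi(2m+1)\|\mu\|\sin^{2m}(\omega_0/2)\,|\Pi_m(z)|.\tag{A.5}$$

*A cutoff function.* We use the classical formula
$$G(z):=\frac1{2\pi}\int_{-\pi}^\pi\cos^{2m}(\omega/2)\cos(\omega z)\,d\omega=c_m\frac{\sin\pi z}{\pi\Pi_m(z)}=c_m\prod_{j>m}(1-z^2/j^2),$$
where $c_m=4^{-m}\binom{2m}m\le1$. By Fourier inversion, $\int_{\mathbb R}G=1$. For $|z|\le m+1$, the product gives $0\le G(z)\le e^{-z^2/(m+1)}$. For $|z|\ge m+1$, we have $|\Pi_m(z)|\ge4^m\{|z|/(m+1)\}^3$. Hence, for an integer $1\le m'\le m$,
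$$\int_{|z|>m'}|G|\le\eta:=3(m+1)e^{-m'^2/(m+1)}.$$

Let $K(z)=\int_{z-2m'}^{z+2m'}G$. Then $|K|\le1+2\eta$ on $\mathbb R$, and $K\ge1-\eta$ on $[-m',m']$. Also, $K$ is the cosine transform of a measure on $[-\pi,\pi]$ of total variation at most $4m'$. We claim that
$$|K(z)\Pi_m(z')|\le16m'(5m/m')^{6m'}\qquad\text{for real }z,z'\text{ with }|z'|\le|z|.\tag{A.6}$$

Let $\Lambda(y)=|\Pi_m(y+\mathrm i)|$, an even function. The product formulas give $|\Pi_m(y)|\le\Lambda(y)$ and $|G(y)|\le|G(y+\mathrm i)|\le4/\Lambda(y)$. It therefore suffices to show that $\Lambda(z')\le(5m/m')^{6m'}\Lambda(y)$ whenever $y\ge0$ and $0\le z'\le y+2m'$.

For $x\ge0$, we have $\Lambda(x+1)/\Lambda(x)=|x+m+1+\mathrm i|/|x-m+\mathrm i|\ge1$. After increasing $z'$ by an integer, we may thus assume that $|z'-y|\le2m'$. The $l$th smallest of the numbers $|y-j+\mathrm i|$, $|j|\le m$, is at least $l/3$. Consequently
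$$\frac{\Lambda(z')}{\Lambda(y)}\le\prod_{l=1}^{2m+1}\Big(1+\frac{6m'}l\Big)=\binom{2m+1+6m'}{6m'}\le(5m/m')^{6m'},$$
which proves (A.6).

*The polynomials.* Let $K_t$ be the cutoff with $(m,m')=(m_t,m_{t+1})$. Uniformly for $t\le t_1+2$ we have $m_t=L^{1-o(1)}$, so $\eta\le e^{-\sqrt L}$ for all the cutoffs used. Let $\gamma_t=1+1/t$ and
$$f_t(z)=K_{t+1}(\gamma_{t+1}z/\gamma_t),\qquad f_t^*(z)=\Big\{\frac{\sin(z/\gamma_t)}{z/\gamma_t}\Big\}^3.$$
Define
$$P_t(u)=(\mathcal I_{m_t}f_t)(\gamma_t\sqrt u),\qquad Q_t(u)=(\mathcal I_{m_t}f_t^*)(\gamma_t\sqrt u).$$
For both functions, $\|\mu\|\le4L$ and we may take $\omega_0=\pi\gamma_{t+1}/\gamma_t=\pi\{1-(t+1)^{-2}\}$.

Part (b) follows from (A.4). For $f_t^*$, the measure $\mu$ is a probability measure, so (A.3) gives $Q_t(u)\ge1$ for $u\le0$.

Let $\zeta_t=m_t/t^4$. For $u\ge0$, let $E_t(u)$ be the larger of the two absolute interpolation errors at $\gamma_t\sqrt u$. We take $t_0$ large, and then $L$ large. By (A.5) and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$,
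$$E_t(u)\le e^{-\zeta_t}|\Pi_{m_t}(\gamma_t\sqrt u)|.$$
Since $m_{t+1}/m_t\asymp4^{-t}$, the bound (A.6) for $K_t$ is at most $e^{\zeta_t/4}$, and so is $\prod_{l>t}\exp(Cl^3m_l)$. Thus
$$|K_t(\gamma_t\sqrt v)|\,E_t(u)\le e^{-3\zeta_t/4},\qquad0\le u\le v.\tag{A.7}$$
Taking $v=u$ shows that $E_t(u)\le2e^{-3\zeta_t/4}$ for $u\le m_{t+1}^2/4$. Since $K_{t+1}(\gamma_{t+1}\sqrt u)\ge1-\eta$ for $u\le m_{t+2}^2/4$, this completes (a).

For (c), let $y_a,\dots,y_b$ be the factors of the product, and let
$$x_t=K_{t+1}(\gamma_{t+1}\sqrt{u_t})\quad(a\le t<b),\qquad x_b=(\sin\sqrt{u_b}/\sqrt{u_b})^3.$$
Then $|y_t-x_t|\le E_t(u_t)$ and
$$\prod_ty_t-\prod_tx_t=\sum_{t=a}^b\Big(\prod_{l<t}x_l\Big)(y_t-x_t)\prod_{l>t}y_l.$$
For $t=a$, we have $E_a(u_a)\le2e^{-3\zeta_a/4}$. For $t>a$, the ordering $u_t\le u_{t-1}$ and (A.7) give $|x_{t-1}|E_t(u_t)\le e^{-3\zeta_t/4}$. Any product of distinct $|x_l|$ is at most 2, and $\prod_{l>t}|y_l|\le e^{\zeta_t/4}$ by (b).

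The sum is therefore at most $4\sum_te^{-\zeta_t/2}\le L^{-3}$ in absolute value. Since $|\prod x_t|\le2\min(1,u_b^{-3/2})$ and $u_b\le L^2$, part (c) follows. ∎

**Proof of Lemma 4.4.** Let $\xi_j$ be the Poisson variables. The estimators of the Taylor coefficients in $s$ of $\exp(\sum s_j\lambda_j)$ are generated by $\prod(1+s_j)^{\xi_j}$, and
$$\mathrm E\prod_j(1+s_j)^{\xi_j}(1+s_j')^{\xi_j}=\exp\sum_j\lambda_j(s_j+s_j'+s_js_j').$$
Comparing coefficients proves (a).

The right side of (a) equals $\mathrm E|F((\lambda_j+\sqrt{\lambda_j}Z_j)_j)|^2$ for independent standard complex normal variables $Z_j$. Since $\mathrm E|Z_1|^{2l}=l!\le l^l$, each $v_t$ evaluated at this random point has $\mathbb L_{2l}$-norm at most $U_t'$ for integers $1\le l\le L$. Expand $F$ into monomials in the $v_t$. Hölder's inequality for each monomial, followed by Minkowski's inequality, gives (b). ∎

**Proof of Lemma 4.5.** Remove from $[0,1)$ the set $\{\tilde O_{\ell_1}>N^{-1/6}\}$ if its measure in $[0,1)$ is at most $N^{-2/5}$, and remove nothing otherwise. Call the remainder $S$, and let
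$$Y=\nu^2\int_S(g-g_{\ell_1})^2.$$
The integral of $|g-g_{\ell_1}|$ over a cell of level $\ell_1$ is at most six times its length. The first assertion now follows from the Cauchy–Schwarz inequality.

We have $Y=\|A\lambda\|^2$, where $\lambda$ is the vector of the $k$ Poisson means and $A$ is an orthogonal projection involving only the coordinates in $S$. By Lemma 4.4(a),
$$\operatorname{Var}\hat Y=4\sum_j\lambda_j(A\lambda)_j^2+2\sum_{i,j}A_{ij}^2\lambda_i\lambda_j\le4\sum_{j\in S}\lambda_j(A\lambda)_j^2+2\sum_{j\in S}\lambda_j^2.$$
The variance bound follows because $\lambda_j\le3N/k+|(A\lambda)_j|$ on $S$.

Let $g\in\mathcal F$ and suppose that (4.3) holds. Then $|\tilde O_{\ell_1}-O_{\ell_1}|\le N^{-1/6}/2$. By (4.1), the set considered for removal has measure $O(N^{-13/30})$, so it is removed. On $S$ we then have $|g-g_{\ell_1}|\le O_{\ell_1}\le2N^{-1/6}$, and (4.1) gives $Y\lesssim\nu^2N^{-23/30}$. Since $\nu\le N^{7/10}$, the last assertion follows. ∎
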